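# The Optimal Strength of Random Activations in Primal-Dual Splitting with a priori Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how redundant random projections onto the constraints change the speed of primal-dual splitting with a priori information. To each activation scheme we attach a strength $\eta$, proportional to the expected number of projections per iteration. For every convex problem, the projections reduce the number of iterations by a factor at most $O(1+\eta)$. Conversely, under an error bound and a primal growth condition, we prove a last-iterate complexity that is linear, rather than quadratic, in the error bound constant. Near the solution of a nondegenerate linear program whose active constraints have condition number $\chi$, the number of iterations needed to halve the error is, up to a geometric factor,
$$
\bar\eta+\chi^2/\bar\eta,\qquad\text{where }\bar\eta=\min\{1+\eta,\chi^2\}.
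$$
Never projecting and always projecting onto the feasible set thus both require $\chi^2$ iterations, whereas Kaczmarz or Bernoulli activations of the right strength require $\chi$. For equality constraints, the upper bound also holds for degenerate problems and distant starting points.

## 1 Introduction

This paper studies the speed of primal-dual methods that use their constraints twice: through Lagrange multipliers, and through additional projections of the primal iterate. Briceño-Arias and López Rivera [4] inserted a fixed projection into the splittings of [6,7,20]. Briceño-Arias, Deride, and Vega [3] let the projection vary at random, following for instance a Bernoulli process or the randomized Kaczmarz rule [18], and they proved almost sure convergence. In their experiments the projections save up to about a third of the computing time, and the saving grows with the number of projections per iteration.

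The available theory does not account for this saving. The rates obtained in [4] under strong monotonicity do not involve the activated operator. The ergodic bounds in [19] have the same order with and without activations. Without activations, an error bound with constant $\kappa$ gives the last-iterate complexity $O(\kappa^2\log(1/\varepsilon))$ [8,14], which is tight for linear programs [1,14]. A linear dependence on $\kappa$ is obtained for linear programs by averaging and restarting [1].

This leads to the following question: *how much can redundant projections accelerate the method, and how many of them should be used?*

Theorem 3.3 gives lower and upper bounds for composite convex problems in Hilbert spaces. Theorem 4.3 shows that they match for nondegenerate linear programs with equality and inequality constraints. The projections can replace the squared condition number by the condition number, with no averaging, restart, or additional inertia. Beyond a critical strength the gain decreases, and it is lost when every iterate is made feasible. For strongly convex objectives, enforcing feasibility can even square the number of iterations (Corollary 4.5).

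Several ideas come from other fields. For a zero objective and equality constraints, a Bernoulli projection acts as the velocity refreshment of randomized Hamiltonian descent on a quadratic, whose accelerating effect is proved in [9]. A similar balance between weak and strong damping governs kinetic samplers [5,15], which are also analyzed over time windows. The slowdown under frequent projections resembles the quantum Zeno effect [16].

Our dynamics is nonsmooth in both variables, and its damping is noisy and may be one-sided. The main step of our proof shows that the dual variable cannot oscillate while the primal variable stays near a solution. We obtain it by doubling the time variable, a device going back to Kružkov [11].

Section 2 fixes the notation. Section 3 contains the general bounds, and Section 4 applies them to linear constraints. We close with conclusions and open questions.

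## 2 Notation and Preliminaries

Throughout, $\mathcal H$ and $\mathcal G$ are real Hilbert spaces, and $\mathcal H\times\mathcal G$ carries the product norm. We write $d_C$, $P_C$, and $\iota_C$ for the distance to a convex set $C$, the projector onto it, and its indicator function. The symbols $\Gamma_0$, $\partial$, $\operatorname{prox}$, and $J_M=(\mathrm{Id}+M)^{-1}$ have their usual meaning. We refer to [2] for standard convex analysis, including the $1/\beta$-cocoercivity of a $\beta$-Lipschitz gradient of a convex function.

We use Hoffman's bound [10]: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. In particular, two polyhedra $P,P'$ with a common point satisfy $d_{P\cap P'}\le c\,(d_P+d_{P'})$ for some $c$. Two disjoint polyhedra are at positive distance.

Let $S_0,\dots,S_m\subset\mathcal H$ be nonempty closed convex sets, let $(\pi_i)_{0\le i\le m}$ be a probability vector, and let $l\ge1$ be an integer. We set
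$$
\psi=\Big(\sum_i\pi_i\,d_{S_i}^2\Big)^{1/2},\qquad \overline P=\sum_i\pi_iP_{S_i},\qquad \Delta(x)=\sum_{j=0}^{l-1}\psi(\overline P^{\,j}x)^2 .
$$

**Lemma 2.1.** *For all $x,\xi\in\mathcal H$,*
$$
\sum_i\pi_i\|P_{S_i}x-\xi\|^2\le\|x-\xi\|^2-\psi(x)^2+2\psi(x)\psi(\xi),\tag{2.1}
$$
$$
\|\overline P^{\,l}x-\xi\|^2\le\|x-\xi\|^2-\Delta(x)+2\sqrt{l\Delta(x)}\,\psi(\xi),\tag{2.2}
$$
$$
l\,\psi(\overline P^{\,l}x)^2\le\Delta(x).\tag{2.3}
$$

*Proof.* We have $\langle x-P_{S_i}x\mid P_{S_i}x-\xi\rangle\ge\langle x-P_{S_i}x\mid P_{S_i}\xi-\xi\rangle\ge-d_{S_i}(x)d_{S_i}(\xi)$. Expanding $\|x-\xi\|^2$ around $P_{S_i}x$, averaging, and using the Cauchy–Schwarz inequality gives (2.1).

By convexity, the left side of (2.1) is at least $\|\overline Px-\xi\|^2$. Applying this $l$ times and using Cauchy–Schwarz again gives (2.2).

Finally, $\overline P=\mathrm{Id}-\nabla(\psi^2/2)$ and this gradient is $1$-Lipschitz. Hence $\psi\circ\overline P\le\psi$, which yields (2.3). ∎

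## 3 Main Problem and Convergence Rates

We work in the following setting.

**Problem 3.1.** Let $F\in\Gamma_0(\mathcal H)$, let $G\in\Gamma_0(\mathcal G)$, let $H\colon\mathcal H\to\mathbb R$ be convex with a $\beta$-Lipschitz gradient, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. The problem is to minimize $F+H+G\circ L$ by finding a saddle point of
$$
\mathcal L(x,u)=F(x)+H(x)+\langle Lx\mid u\rangle-G^*(u).
$$
We assume that the set $Z=X\times U$ of saddle points is nonempty. Set
$$
r(x)=d_{\operatorname{dom}G}(Lx),\qquad S=\{x\in\mathcal H: r(x)=0\}.
$$
The a priori information consists of closed convex sets $S_1,\dots,S_m$ containing $S$, and we put $S_0=\mathcal H$.

Thus $r$ measures the violation of the constraints, and $X\subset S$. The set $Z$ is the set of zeros of the maximally monotone operator
$$
M\colon(x,u)\mapsto\big(\partial F(x)+\nabla H(x)+L^*u\big)\times\big(\partial G^*(u)-Lx\big).
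$$

The method of [3] has step sizes $\tau$ and $\gamma$. Dividing the variables by $\sqrt\tau$ and $\sqrt\gamma$ replaces $(L,\beta)$ by $(\sqrt{\tau\gamma}L,\tau\beta)$ and makes both steps equal to one. We adopt this normalization. The step-size condition of [3] then says that, for some $\theta\in\left]0,1\right]$,
$$
\|L\|^2+\beta/2\le1-\theta .
$$
**We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\theta$.**

Let $(\epsilon_{k,j})$ be independent indices with law $(\pi_i)$. Starting from $z^0=(x^0,w^0)$, we consider the iterates $z^k=(x^k,w^k)$ given by
$$
(\forall k\ge1)\quad
\left\lfloor
\begin{array}{l}
u^{k}=\operatorname{prox}_{G^*}(w^{k-1}+Lx^{k-1})\\
p^{k}=\operatorname{prox}_{F}\big(x^{k-1}-L^*u^{k}-\nabla H(x^{k-1})\big)\\
w^{k}=u^{k}+L(p^{k}-x^{k-1})\\
x^{k}=P_{S_{\epsilon_{k,l}}}\cdots P_{S_{\epsilon_{k,1}}}\,p^{k}.
\end{array}\right.\tag{3.1}
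$$
This is the routine of [3], with products of $l$ projectors as the activated operators. Indeed, its extrapolated point $\bar x^k=x^k+p^k-x^{k-1}$ satisfies $u^k+L\bar x^k=w^k+Lx^k$.

The first three lines of (3.1) define a map $T\colon(x,w)\mapsto(p,w^+)$, with intermediate dual point $u$. We put $q=p-x$ and $e=u-w$, and we write $q^k,e^k$ for these quantities at iteration $k$. The next estimates are essentially known; for (i), see [12] and [8, Lemma 2].

**Lemma 3.2.** *Let $z=(x,w)\in\mathcal H\times\mathcal G$.*

(i) *For every $z'$, with associated quantities $q'$ and $e'$,*
$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\theta\|q-q'\|^2-\|e-e'\|^2 .$$
*If $z'\in Z$, then $Tz'=z'$, $q'=0$, and $e'=0$.*

(ii) *We have $Lx-e=Lp-(w^+-w)\in\partial G^*(u)\subset\operatorname{dom}G$. Moreover, $M(p,u)$ contains a vector of norm at most $4\|q\|+\|e\|$.*

(iii) *For all $\xi\in\operatorname{dom}F$ and $\zeta\in\operatorname{dom}G^*$,*
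$$
\|p-\xi\|^2-\|x-\xi\|^2\le2\big(\mathcal L(\xi,u)-\mathcal L(p,u)\big)+\|q\|^2,\tag{3.2}
$$
$$
\|w^+-\zeta\|^2-\|w-\zeta\|^2\le2\big(\mathcal L(p,u)-\mathcal L(p,\zeta)\big)+\|q\|^2.\tag{3.3}
$$

*Proof.* Since $w^+-w=e+Lq$, the two proximal steps read
$$
-q-L^*u-\nabla H(x)\in\partial F(p),\qquad Lp-(w^+-w)=Lx-e\in\partial G^*(u).\tag{3.4}
$$
Hence $(\nabla H(p)-\nabla H(x)-q,\,w-w^+)\in M(p,u)$, which gives (ii). We also have the identities
$$
\begin{aligned}
2\langle q\mid p-\xi\rangle&=\|p-\xi\|^2-\|x-\xi\|^2+\|q\|^2,\\
2\langle w^+-w\mid u-\zeta\rangle&=\|w^+-\zeta\|^2-\|w-\zeta\|^2+\|e\|^2-\|Lq\|^2 .
\end{aligned}\tag{3.5}
$$
From (3.4) and $H(\xi)-H(p)\ge\langle\nabla H(x)\mid\xi-p\rangle-\beta\|q\|^2/2$ we get
$$
\mathcal L(\xi,u)-\mathcal L(p,u)\ge\langle q\mid p-\xi\rangle-\tfrac\beta2\|q\|^2,\qquad
\mathcal L(p,u)-\mathcal L(p,\zeta)\ge\langle w^+-w\mid u-\zeta\rangle .
$$
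Together with (3.5), $\beta\le2$, and $\|L\|\le1$, this proves (iii).

For (i), let brackets denote the difference between a quantity and its primed counterpart. Monotonicity in (3.4) and cocoercivity give
$$
\langle[q]\mid[p]\rangle+\langle[w^+-w]\mid[u]\rangle\le-\langle[\nabla H(x)]\mid[x]+[q]\rangle\le\tfrac\beta4\|[q]\|^2 .
$$
The inequality in (i) follows by applying (3.5) to the differences, with $\xi=0$ and $\zeta=0$. The assertion on $Z$ is immediate from (3.1). ∎

In particular, $d_Z(z^k)$ is nonincreasing along every realization. Fix $R\in\left]0,+\infty\right]$. The *halving time* $N$ is the least integer $n\ge1$ such that
$$
\mathbb E\,d_Z(z^n)^2\le\tfrac14\,d_Z(z^0)^2\quad\text{whenever }d_Z(z^0)\le R,
$$
with $N=+\infty$ if there is none. By the Markov property, $\mathbb E\,d_Z(z^k)^2\le4^{-\lfloor k/N\rfloor}d_Z(z^0)^2$ for these starting points. We denote by $N_0$ the halving time without projections.

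Let $\mathcal B=\{x:d_X(x)\le3R\}$. We say that the activation has *strength* $\eta\ge0$ if
$$
(\forall x\in\mathcal B)\quad l\,\psi(x)^2\le\eta\,r(x)^2.\tag{3.6}
$$
The upper bounds use the following conditions, where $\kappa\ge1$, $\omega,\varrho,\nu\ge0$, and $\lambda\in\left]0,1\right]$.

**(A1)** *Error bound.* If $v\in Mz$ and $d_Z(z)\le3R$, then $d_Z(z)\le\kappa\|v\|$.

**(A2)** *Primal growth.* For every $(x^*,u^*)\in Z$ there is $g\perp X-X$ with $\|g\|\le\omega$ such that, for all $x\in\mathcal B\cap\operatorname{dom}F$,
$$
d_X(x)\le\langle g\mid x-x^*\rangle+\varrho\,d_S(x)+\sqrt{\nu\,\big(\mathcal L(x,u^*)-\mathcal L(x^*,u^*)\big)} .
$$

**(A3)** *Regularity of the information.* For all $x\in\mathcal B$, $\lambda\,d_S(x)^2\le r(x)^2+l\,\psi(x)^2$.

The linear term in (A2) serves for inequality constraints, whose slack is not detected by $d_S$.

**Theorem 3.3.** *In the setting of Problem 3.1, suppose that the activation in (3.1) has strength $\eta$.*

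(i) $N\ge\dfrac{\theta\,N_0}{46\,(1+\eta)}$.

(ii) *Under* (A1), $N\lesssim\kappa^2$.

(iii) *Under* (A1)–(A3),
$$
N\lesssim N_1:=(1+\omega^2)(\kappa+\eta)+\varrho^2/\lambda+\nu .
$$
*If $\varrho=0$, then* (A3) *is not needed and the term $\varrho^2/\lambda$ is omitted.*

*Proof.* Let $z^*=(x^*,u^*)=P_Zz^0$ and $D=\|z^0-z^*\|$, with $0<D\le R$. Consider (3.1), or its variant without projections, or its variant with $x^k=\overline P^{\,l}p^k$. In each case Lemma 3.2(i) shows that $z^k$ and $(p^k,w^k)$ stay within $D$ of $z^*$, and that $\|e^k\|\le D$. Hence $(p^k,u^k)$ stays within $3D$ of $z^*$.

(i): Suppose that $N<+\infty$. Let $\tilde z^k=(\tilde p^k,\tilde w^k)=T^kz^0$ and $\delta=D^2-d_Z(\tilde z^N)^2$. By Lemma 3.2(i)–(ii),
$$
\sum_{k=1}^Nr(\tilde p^k)^2\le\sum_{k=1}^N\big(\|\tilde q^k\|+\|\tilde e^k\|\big)^2\le2\delta/\theta .
$$
By (2.1), each projection of iteration $k$ increases the expected squared distance to $\tilde p^k$ by at most $\psi(\tilde p^k)^2$. Since $T$ is nonexpansive, (3.6) gives $\mathbb E\|z^N-\tilde z^N\|^2\le2\eta\delta/\theta$. Therefore
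$$
d_Z(\tilde z^N)\le D/2+\sqrt{2\eta\delta/\theta}.
$$
Either the square root exceeds $D/4$, or $\delta\ge7D^2/16$. In both cases $\delta\ge\theta D^2/(32(1+\eta))$. Iterating gives $N_0\le\lceil32\ln4\,(1+\eta)/\theta\rceil N$, which proves (i).

(ii): We follow the usual argument [8]. By (A1) and Lemma 3.2,
$$
d_Z(z^k)^2\le\big(d_Z(p^k,u^k)+\|q^k\|\big)^2\lesssim\kappa^2\big(\theta\|q^k\|^2+\|e^k\|^2\big)\le\kappa^2\big(d_Z(z^{k-1})^2-d_Z(z^k)^2\big),
$$
and the claim follows.

(iii): In Steps 1–4 we study the deterministic variant in which the last line of (3.1) is $x^k=\overline P^{\,l}p^k$. Fix an integer $n\ge N_1$ and set
$$
\alpha=\sqrt{N_1/n}\le1,\qquad\delta=D^2-d_Z(z^n)^2,
$$
$$
\Delta_k=\Delta(p^k),\qquad\Gamma_k=\mathcal L(p^k,u^*)-\mathcal L(x^*,u^*).
$$
Unless stated otherwise, indices run over $\{1,\dots,n\}$.

Lemma 3.2(i) and (2.2) with $\xi=x^*$ give the first bound in
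$$
\sum_k\big(\theta\|q^k\|^2+\|e^k\|^2+\Delta_k\big)\le\delta\le D^2,\qquad\sum_k\Gamma_k\lesssim D^2.\tag{3.7}
$$
The second follows by adding (3.2) and (3.3) at $(\xi,\zeta)=z^*$, using $\mathcal L(x^*,u^k)\le\mathcal L(x^*,u^*)$ and $\|x^k-x^*\|\le\|p^k-x^*\|$, and telescoping.

*Step 1: the average of the iterates is close to $Z$.* Define
$$
\bar z=(\bar p,\bar u)=\frac1n\sum_k(p^k,u^k),\qquad\hat z=(\xi,\zeta)=J_{\kappa M}\bar z,\qquad v=\frac{\bar z-\hat z}\kappa\in M\hat z .
$$
Then $\|\hat z-z^*\|\le3D$. Since $v\in M\hat z$, we have $r(\xi)\le\|v\|$ and
$$
\mathcal L(p^k,\zeta)-\mathcal L(\xi,u^k)\ge\langle v\mid(p^k,u^k)-\hat z\rangle .
$$
Add (3.2), (3.3), and (2.2) at this point, and sum over $k$. Using (3.6) and (3.7), we obtain
$$
2n\kappa\|v\|^2\le\|z^0-\hat z\|^2+2\sum_k\|q^k\|^2+2\|v\|\sum_k\sqrt{\eta\Delta_k}\lesssim D^2+\|v\|D\sqrt{\eta n}.
$$
Thus $\kappa\|v\|\lesssim D\sqrt{(\kappa+\eta)/n}$. By (A1), $d_Z(\bar z)\le2\kappa\|v\|$, and so
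$$
(1+\omega)\,d_Z(\bar z)\lesssim\alpha D.\tag{3.8}
$$

*Step 2: the primal iterates are close to $x^*$.* Suppose first that $\varrho>0$. For $k\ge2$, (A3), Lemma 3.2(ii), and (2.3) give
$$
\lambda\,d_S(x^{k-1})^2\le\|e^k\|^2+\Delta_{k-1}.
$$
Also $d_S(x^0)\le D$ and $d_S(p^k)\le d_S(x^{k-1})+\|q^k\|$. Hence $\sum_kd_S(p^k)^2\lesssim D^2/\lambda$. This bound is not needed when $\varrho=0$.

Now average (A2) over the points $p^k$. Since $\langle g\mid\bar p-x^*\rangle\le\omega\,d_X(\bar p)$, it follows from (3.7) and (3.8) that
$$
\frac1n\sum_kd_X(p^k)\lesssim\alpha D .
$$
Moreover, $\|(p^k,w^k)-z^*\|^2-d_Z(p^k,w^k)^2\le D^2-d_Z(z^n)^2=\delta$. As $Z=X\times U$, this implies $\|p^k-x^*\|^2\le d_X(p^k)^2+\delta$. Therefore
$$
\sigma:=\frac1n\sum_k\|p^k-x^*\|\lesssim\alpha D+\sqrt\delta.\tag{3.9}
$$

*Step 3: the dual iterates do not oscillate.* Let $h_k=\mathcal L(p^k,u^k)-\mathcal L(x^*,u^*)$ and let $s\le t$. Add (3.2) at iteration $s$ with $\xi=p^t$ to (3.3) at iteration $t$ with $\zeta=u^s$. The mixed value $\mathcal L(p^t,u^s)$ cancels, and we find
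$$
\begin{aligned}
&\|p^s-p^t\|^2-\|x^{s-1}-p^t\|^2+\|w^t-u^s\|^2-\|w^{t-1}-u^s\|^2\\
&\qquad\le2(h_t-h_s)+\|q^s\|^2+\|q^t\|^2 .
\end{aligned}
$$
Put $c_{s,t}=\|x^s-p^t\|^2-\|p^s-p^t\|^2$ and sum over all pairs $s\le t$. The primal terms telescope in $s$ and the dual terms telescope in $t$, so
$$
\begin{aligned}
\sum_s\|w^n-u^s\|^2\le{}&\sum_t\|x^0-p^t\|^2+\sum_{s\le t}c_{s,t}+2\sum_{s\le t}(h_t-h_s)\\
&+\sum_k\big(\|e^k\|^2+(n+1)\|q^k\|^2\big).
\end{aligned}\tag{3.10}
$$
We bound the first three sums on the right. Write $a_k=\|x^k-x^*\|^2$ and $b_k=\|w^k-u^*\|^2$, and note that $\sum_ka_k\le nD\sigma$. First,
$$
\sum_t\|x^0-p^t\|^2\le na_0+3nD\sigma.\tag{3.11}
$$

Next, let $\xi_s$ be the average of $p^s,\dots,p^n$. By Lemma 3.2(ii) and the convexity of $\operatorname{dom}G$,
$$
(n-s+1)\,r(\xi_s)\le\|w^n-w^{s-1}\|\le2D .
$$
The map $\xi\mapsto\|x^s-\xi\|^2-\|p^s-\xi\|^2$ is affine. Hence (2.2) and (3.6) at $\xi_s$ yield
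$$
\sum_{s\le t}c_{s,t}\le\sum_s4D\sqrt{\eta\Delta_s}\le4D^2\sqrt{\eta n}\le4n\alpha D^2.\tag{3.12}
$$

Finally, (3.2) with $\xi=x^*$, (3.3) with $\zeta=u^*$, and the saddle point inequalities give
$$
2h_t\le a_{t-1}-a_t+\|q^t\|^2,\qquad-2h_s\le b_{s-1}-b_s+\|q^s\|^2 .
$$
Since $b_0-b_t\le\delta-a_0+a_t$, we deduce
$$
\begin{aligned}
2\sum_{s\le t}(h_t-h_s)&\le\sum_s(a_{s-1}-a_n)+\sum_t(b_0-b_t)+(n+1)\sum_k\|q^k\|^2\\
&\le D^2+2nD\sigma+n\delta-na_0+(n+1)\delta/\theta.
\end{aligned}\tag{3.13}
$$
Insert (3.11)–(3.13) into (3.10). The terms $na_0$ cancel. Using (3.7), (3.9), and $1/n\le\alpha$, we arrive at
$$
\frac1n\sum_s\|w^n-u^s\|^2\lesssim\alpha D^2+D\sqrt\delta.\tag{3.14}
$$

*Step 4: the deterministic variant contracts.* For every $s$,
$$
d_Z(z^n)\le d_Z(p^s,w^s)\le d_X(p^s)+\|q^s\|+\|u^s-w^n\|+\|w^n-\bar u\|+d_U(\bar u).
$$
Average over $s$, and note that $\|w^n-\bar u\|\le\frac1n\sum_s\|w^n-u^s\|$. By (3.7)–(3.9) and (3.14), there is $C\ge1$, depending only on $\theta$, such that
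$$
D^2-\delta\le C\big(\alpha D^2+D\sqrt\delta\big).
$$
Choose $n=\lceil4C^2N_1\rceil$. Then $\alpha\le1/(2C)$, so $D^2/2\le(C+1)D\sqrt\delta$. Consequently $d_Z(z^n)\le\rho D$, where $\rho<1$ depends only on $\theta$.

*Step 5: return to random projections.* Let $\tilde z^k$ now denote the deterministic variant, and let $z^k$ be generated by (3.1) from the same starting point. The bias–variance decomposition and the nonexpansiveness of $\overline P$ give
$$
\sum_i\pi_i\|P_{S_i}x-\overline P\tilde x\|^2\le\|x-\tilde x\|^2+\psi(x)^2 .
$$
On the other hand, (2.1) with $\xi=P_Xx$ gives
$$
\sum_i\pi_i\,d_X(P_{S_i}x)^2\le d_X(x)^2-\psi(x)^2 .
$$
Thus the expectation of $\|z-\tilde z\|^2+d_Z(z)^2$ increases neither under a projection step nor under $T$.

Write $\mathbb E\,d_Z(z^n)^2=(1-t^2)D^2$ with $t\in[0,1]$. Then $\mathbb E\|z^n-\tilde z^n\|^2\le t^2D^2$, and Minkowski's inequality yields
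$$
1-t\le\sqrt{1-t^2}\le\rho+t .
$$
Hence $t\ge(1-\rho)/2$. By the Markov property, a number of blocks of $n$ iterations depending only on $\theta$ reduces the expected squared distance by the factor $4$. ∎

**Remark 3.4.**

(i) *The method without projections:* If $F+H$ is $\mu$-strongly convex, then (A2) holds with $\omega=\varrho=0$ and $\nu=2/\mu$. Theorem 3.3 then gives $N_0\lesssim\kappa+1/\mu$ for the unmodified methods of [6,7,20], with arbitrary $G$. The error bound alone gives $\kappa^2$ [8, Proposition 7].

(ii) *Monotone inclusions:* Step 3 uses the values of the Lagrangian, and Theorem 3.3(iii) does not extend to general monotone operators. Take $F=\|\cdot\|^2/2$, $H=0$, and $L=0$, and replace $\partial G^*$ by $\kappa^{-1}$ times the rotation by $\pi/2$ in $\mathbb R^2$. Then (A1) holds, but each iteration multiplies the dual error by $(1+\kappa^{-2})^{-1/2}$.

## 4 Application to Linearly Constrained Problems

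We now compute the halving time for linear constraints.

**Problem 4.1.** In Problem 3.1, let $\mathcal H$ be finite-dimensional, let $\mathcal G=\mathbb R^m$, and let $L$ have nonzero rows $L_1,\dots,L_m$. Given a partition $\{1,\dots,m\}=E\cup I$, the problem is to minimize $F+H$ over
$$
S=\{x:\ \langle L_i\mid x\rangle=b_i\ (i\in E),\ \ \langle L_i\mid x\rangle\le b_i\ (i\in I)\}.
$$

Here $G^*=\langle b\mid\cdot\rangle+\iota_K$ with $K=\{u:u_i\ge0\text{ for }i\in I\}$, and $r(x)=\|P_K(Lx-b)\|$. We consider two situations.

**(a)** $I=\varnothing$ and $L$ has full row rank. We put $J=E$.

**(b)** $Z=\{(x^*,u^*)\}$, the rows indexed by the active set $J\supset E$ at $x^*$ are linearly independent, and $u_i^*>0$ for $i\in J\cap I$. The radius $R$ is taken small enough, depending on the problem but not on the activation.

In both situations we define
$$
\chi=\max\big\{\|a\|/\|L^*a\|:\ 0\ne a\in K,\ a_i=0\text{ for }i\notin J\big\}>1 .
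$$
In (a), $\chi=1/\sigma_{\min}(L)$. For step sizes such that $\|L\|=1/2$, this is twice the condition number of $L$.

We have
$$
(\forall x\in\mathcal B)\quad d_S(x)\le\chi\,r(x).\tag{4.1}
$$
Indeed, $x-P_Sx=L^*a$ for some $a\in K$ supported on the constraints active at $P_Sx$, and these constraints belong to $J$. Hence $d_S(x)^2=\langle a\mid Lx-b\rangle\le\|a\|\,r(x)\le\chi\,d_S(x)\,r(x)$.

### 4.1 Activation schemes

We study the following versions of two classes considered in [3].

**(RK) Random Kaczmarz activation.** The set $S_i$ is the hyperplane or half-space of the $i$th constraint, and $\pi_i=\|L_i\|^2/\|L\|_{\mathrm F}^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Then $l\psi^2=\eta r^2$ with $\eta=l/\|L\|_{\mathrm F}^2$.

**(B) Bernoulli activation.** Here $l=1$, and we project onto $S$ with probability $\pi\in[0,1]$. Then $l\psi^2=\pi d_S^2$, and we put $\eta=\pi\chi^2$.

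By (4.1), both classes satisfy
$$
(\forall x\in\mathcal B)\quad \eta\chi^{-2}d_S(x)^2\le l\,\psi(x)^2\le\eta\,r(x)^2.\tag{4.2}
$$
The results below hold for every activation that satisfies (4.2). We set
$$
\bar\eta=\min\{1+\eta,\chi^2\},\qquad\Psi=\bar\eta+\chi^2/\bar\eta\ \ge2\chi .
$$
By (4.1) and (4.2), condition (A3) holds with $\lambda=\bar\eta/\chi^2$.

The multiplier is driven by the residual of the constraints, so strong activations slow it down. The next lemma quantifies this for any objective.

**Lemma 4.2.** *Assume* (a) *or* (b)*, and suppose that $U=\{u^*\}$. Then $N\gtrsim\bar\eta$.*

*Proof.* Since $N\ge1$, we may assume that $\eta>0$ and $N<+\infty$. Let $a$ be a unit vector attaining $\chi$, let $x^*\in X$, and start from $z^0=(x^*,u^*-Da)$ with a finite $D\in\left]0,R\right]$.

In (b) we have $u^k_i>0$ for $i\in J\cap I$. In both situations, Lemma 3.2(ii) therefore gives $(w^k-w^{k-1})_J=(Lp^k-b)_J$. Since $\langle a\mid LP_Sp^k-b\rangle\le0$,
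$$
\langle a\mid w^k-w^{k-1}\rangle\le\chi^{-1}d_S(p^k)\le\chi^{-1}\big(d_S(x^{k-1})+\|q^k\|\big).
$$
The distance to $S$ does not increase along the $l$ projections of an iteration. Hence (4.2) and (2.1) yield
$$
\eta\chi^{-2}\,\mathbb E\,d_S(x^k)^2\le\mathbb E\big(\|p^k-x^*\|^2-\|x^k-x^*\|^2\big).
$$
By Lemma 3.2(i), the right sides sum to at most $D^2$, and $\sum_k\|q^k\|^2\le D^2/\theta$. Since $d_S(x^0)=0$, the Cauchy–Schwarz inequality gives
$$
\frac D2\le\mathbb E\langle a\mid w^N-w^0\rangle\le D\sqrt N\Big(\frac1{\sqrt\eta}+\frac1{\chi\sqrt\theta}\Big).
$$
Thus $N\gtrsim\min\{\eta,\chi^2\}$, and the claim follows from $N\ge1$. ∎

### 4.2 Polyhedral objectives

In this subsection $H=0$ and $F$ is polyhedral, which covers linear programming and basis pursuit.

In situation (b), let $V=(\partial F(x^*)-\partial F(x^*))^\perp$ and let $C$ be the tangent cone of $S$ at $x^*$. We call $\varrho\ge1$ a *geometric constant* if there is $g$ with $\|g\|\le\varrho$ such that
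$$
(\forall h\in V)\quad\|h\|\le\langle g\mid h\rangle+\varrho\,d_C(h).\tag{4.3}
$$
This condition depends on $F$ and $S$, but neither on the matrix describing $S$ nor on the step sizes. For equality constraints one can take $g=0$, with $1/\varrho$ the sine of the smallest angle between $V$ and $\ker L$. A related separation of geometric and algebraic conditioning is used for restarted methods in [21].

**Theorem 4.3.** *Assume* (b) *and suppose that $-L^*u^*$ lies in the relative interior of $\partial F(x^*)$. Then a geometric constant $\varrho$ exists and, for $R$ small enough,*
$$
\bar\eta+\frac{\chi^2}{\bar\eta}\ \lesssim\ N\ \lesssim\ \varrho^3\Big(\bar\eta+\frac{\chi^2}{\bar\eta}\Big).
$$

*Proof.* The polyhedron $A=\partial F(x^*)+L^*u^*$ is a neighborhood of $0$ in $V^\perp$. Since $F$ is polyhedral, there is $c>0$ such that, for small $h$,
$$
\mathcal L(x^*+h,u^*)-\mathcal L(x^*,u^*)=\sup_{a\in A}\langle a\mid h\rangle\ge c\,\|P_{V^\perp}h\|.\tag{4.4}
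$$
Consequently, for $(x,a)$ near $(x^*,-L^*u^*)$, we have $a\in\partial F(x)$ if and only if $x-x^*\in V$ and $a+L^*u^*\in V^\perp$. For $(u,y)$ near $(u^*,Lx^*)$, we have $y\in\partial G^*(u)$ if and only if $y_J=b_J$ and $u$ vanishes outside $J$.

Define $B\colon V\to\mathbb R^J\colon h\mapsto(Lh)_J$. For $(x,u)$ near $(x^*,u^*)$ and small $v=(v_1,v_2)$, the inclusion $v\in M(x,u)$ is therefore equivalent to
$$
x-x^*\in V,\quad u_{J^c}=0,\quad B^*(u-u^*)_J=P_Vv_1,\quad B(x-x^*)=-(v_2)_J.\tag{4.5}
$$
As $Z$ is a singleton, $B$ and $B^*$ are injective, so $B$ is bijective. For $h\in V$ we have
$$
\|Bh\|\le\sum_{i\in J}|\langle L_i\mid h\rangle|\le-\sum_{i\in J\cap I}\langle L_i\mid h\rangle+2m\,d_C(h).
$$
Multiplying by $\|B^{-1}\|$ shows that a geometric constant exists.

*Upper bound.* Near $x^*$, the sets $S$ and $x^*+C$ coincide. By (4.1) and homogeneity, $d_C(\pm h)\le\chi\|Bh\|$ for $h\in V$. Adding (4.3) at $h$ and $-h$ gives $\|B^{-1}\|\le\varrho\chi$.

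Thus (4.5) proves (A1) with $\kappa=\varrho\chi$ when $v$ is small. For the remaining $v$, (A1) is trivial once $R$ is small.

Next, (4.3) applied to $P_V(x-x^*)$ gives
$$
\|x-x^*\|\le\langle g\mid x-x^*\rangle+\varrho\,d_S(x)+(1+2\varrho)\|P_{V^\perp}(x-x^*)\| .
$$
By (4.4), for $R$ small, (A2) holds with $\omega=\varrho$ and $\nu=1$.

If $1+\eta\le\chi^2$, Theorem 3.3(iii) yields $N\lesssim\varrho^2(\varrho\chi+\eta+\chi^2/\bar\eta)\lesssim\varrho^3\Psi$. Otherwise, Theorem 3.3(ii) yields $N\lesssim\varrho^2\chi^2\le\varrho^2\Psi$.

*Lower bound.* Let $s$ be the smallest singular value of $B$, and choose unit vectors $h,a$ with $Bh=sa$ and $B^*a=sh$. The definition of $\chi$ gives $s\le1/\chi$. For $(x,w)$ near $(x^*,u^*)$ with $x-x^*\in V$, the local descriptions of the subdifferentials show that $T$ acts by
$$
u_J=w_J+B(x-x^*),\qquad p=x-B^*(u-u^*)_J,\qquad w^+_J=u_J+B(p-x).
$$
Without projections, the pair $(x-x^*,(w-u^*)_J)$ therefore stays in $\mathbb Rh\times\mathbb Ra$ if it starts there. In this plane it evolves by the matrix
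$$
\begin{pmatrix}1-s^2&-s\\ s(1-s^2)&1-s^2\end{pmatrix}.
$$
The determinant is $1-s^2$, so the $n$th power has squared norm at least $(1-s^2)^n\ge1-ns^2$. Hence $N_0\ge3\chi^2/4$; compare [1].

Theorem 3.3(i) and $N\ge1$ now give $N\gtrsim\chi^2/\bar\eta$, and Lemma 4.2 gives $N\gtrsim\bar\eta$. ∎

For equality constraints, the upper bound needs no uniqueness, nondegeneracy, or proximity to a solution.

**Theorem 4.4.** *Fix a polyhedral $F$, an affine set $S$ on which $F$ attains a finite minimum, and $R<+\infty$. There is $c=c(F,S,R,\theta)$ such that $N\le c\,\Psi$ for every description $S=\{x:Lx=b\}$ as in* (a) *with $\|L\|^2\le1-\theta$.*

*Proof.* Below, $c_1,\dots,c_4$ depend only on $F$ and $S$. The subspace $Y=\operatorname{ran}L^*=(S-S)^\perp$ does not depend on $L$.

The operators $\partial F$ and $\partial F^*$ take finitely many values, all of them polyhedra. For each nonempty value $Q$ of $\partial F$, put $P=\bigcap_{a\in Q}\partial F^*(a)$. The graph of $\partial F$ is the union of these finitely many products of polyhedra $P\times Q$.

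Let $v\in M(x,u)$, put $a=v_1-L^*u$, and choose such a product containing $(x,a)$. We have $d_S(x)\le\chi\|v_2\|$ and $d_Y(a)\le\|v_1\|$.

Suppose that $P\cap S$ and $Q\cap Y$ are nonempty. They are then contained in $X$ and $-L^*U$, respectively, and Hoffman's bound gives
$$
d_X(x)\le c_1\chi\|v_2\|,\qquad d_U(u)\le(1+c_1)\chi\|v_1\| .
$$
If one of the two intersections is empty, then $2\chi\|v\|\ge d_S(x)+d_Y(a)\ge c_2>0$. Hence (A1) holds with $\kappa=(1+c_1+6R/c_2)\chi$.

Now let $(x^*,u^*)\in Z$. The polyhedron $-L^*U=\partial F(x^*)\cap Y$ depends only on $F$ and $S$. We can thus write $-L^*u^*=a_0+a_1$, where $a_0\in Y$, $\|a_0\|\le c_3$, and $a_1$ is a recession direction of $\partial F(x^*)$. For $x\in\operatorname{dom}F$ we have $\langle a_1\mid x-x^*\rangle\le0$, and so
$$
\Gamma:=\mathcal L(x,u^*)-\mathcal L(x^*,u^*)\ge F(x)-F(x^*)-c_3\,d_S(x).
$$
Hoffman's bound also gives $d_X(x)\le c_4\big(\max\{F(x)-F(x^*),0\}+d_S(x)\big)$. If $x\in\mathcal B$, it follows that
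$$
d_X(x)-c_4(1+c_3)\,d_S(x)\le\min\{c_4\Gamma,3R\}\le\sqrt{3Rc_4\Gamma}.
$$
This is (A2) with $g=0$ and constants independent of $L$. We conclude by Theorem 3.3(iii) if $1+\eta\le\chi^2$, and by Theorem 3.3(ii) otherwise. ∎

### 4.3 Strongly convex objectives

When the objective already damps the primal variable, projections can be harmful.

**Corollary 4.5.** *Assume* (a)*, let $R=+\infty$, and let $f=F+H$ be $\mu$-strongly convex with a $\Lambda$-Lipschitz gradient. Then*
$$
\bar\eta\ \lesssim\ N\ \lesssim\ 1/\mu+\Lambda\chi^2+\eta .
$$

*Proof.* The saddle point $z^*$ is unique, so Lemma 4.2 gives the lower bound.

Let $z=(x,u)$, let $v\in Mz$, and put $t=\langle v\mid z-z^*\rangle=\langle\nabla f(x)-\nabla f(x^*)\mid x-x^*\rangle$. Strong convexity gives $\|x-x^*\|^2\le t/\mu$. Cocoercivity gives
$$
\|u-u^*\|^2\le\chi^2\|v_1-\nabla f(x)+\nabla f(x^*)\|^2\le2\chi^2(\|v\|^2+\Lambda t).
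$$
Since $t\le\|v\|\|z-z^*\|$, we obtain $\|z-z^*\|\le(1/\mu+2\Lambda\chi^2+\sqrt2\chi)\|v\|$. As $2\chi\le1/\mu+\Lambda\chi^2$, (A1) holds with $\kappa=3(1/\mu+\Lambda\chi^2)$. Apply Theorem 3.3(iii) with $\omega=\varrho=0$ and $\nu=2/\mu$. ∎

**Remark 4.6.** In items (i) and (ii), we are in the setting of Theorem 4.3 and regard $\varrho$ as bounded.

(i) *Bernoulli activations:* The halving time is of order $\pi\chi^2+1/(\pi+\chi^{-2})$. It is of order $\chi^2$ both for $\pi=0$, the method of [6], and for $\pi=1$, the method of [4] with the projector $P_S$. It is of order $\chi$ for $\pi=1/\chi$.

(ii) *Kaczmarz activations:* The best number of projections per iteration is of order $\chi\|L\|_{\mathrm F}^2$. To account for their cost, suppose that $\|L\|=1/2$ and that an iteration costs $O(m+l)$ row operations. With $l=\min\{m,\lceil\chi\|L\|_{\mathrm F}^2\rceil\}$, halving the error takes $O(m\chi+\|L\|_{\mathrm F}^2\chi^2)$ row operations, against order $m\chi^2$ without projections. The total work therefore decreases when $\chi$ is large and $\|L\|_{\mathrm F}^2\ll m$. We do not claim an improvement over the work of restarted methods [1].

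(iii) *Harmful projections:* In Corollary 4.5, take $H=0$. Changing $\tau/\gamma$ with $\tau\gamma$ fixed multiplies $\mu$ and $\Lambda$ by a common factor, so we can arrange $\mu\Lambda\chi^2=1$. Then $N_0\lesssim\chi\sqrt{\Lambda/\mu}$. This is the order reached by the accelerated gradient schemes of [13,17], whereas the bound in [8, Proposition 6] is at least of order $\chi^2$. Projecting onto $S$ at every iteration gives $N\gtrsim\chi^2$ for every ratio $\tau/\gamma$.

(iv) *The experiments in* [3]*:* For weak activations, Theorem 4.3 gives a gain of order $1+\eta$, which is affine in $l$. The iteration counts reported in [3, Table 3] for Kaczmarz activations with $l=1,9,18$ correspond to gains of $1.02$, $1.19$, and $1.36$, all close to $1+l/50$. This is only a consistency check, since that problem has a quadratic objective and a different sampling rule.

## 5 Conclusions

We have quantified the effect of redundant random projections on primal-dual splitting. An activation of strength $\eta$ never gains more than a factor of order $1+\eta$. For nondegenerate linear programs, and up to a geometric factor, it achieves this gain until $\eta$ reaches the condition number $\chi$. The gain then declines and disappears at $\eta=\chi^2$. The upper bound comes from a general estimate that is linear in the error bound constant and also applies without projections.

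We have not optimized the numerical constants or the power of $\varrho$, and the best strength requires an estimate of $\chi$. Adaptive choices of the strength and the corresponding law for cyclic activations remain open.

## References

1. D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201 (2023).
2. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer (2017).
3. L. Briceño-Arias, J. Deride, C. Vega, Random activations in primal-dual splittings for monotone inclusions with a priori information. arXiv:2011.02652.
4. L. Briceño-Arias, S. López Rivera, A projected primal-dual splitting for solving constrained monotone inclusions. arXiv:1805.11687.
5. Y. Cao, J. Lu, L. Wang, On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247 (2023).
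6. A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40 (2011).
7. L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158 (2013).
8. O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.
9. Q. Fu, A. Wibisono, Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv:2505.12553.
10. A. J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).
11. S. N. Kružkov, First order quasilinear equations in several independent variables. *Math. USSR-Sb.* 10 (1970).
12. P. Latafat, N. M. Freris, P. Patrinos, A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Trans. Automat. Control* 64 (2019).
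13. M. Li, P. Grigas, Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727.
14. H. Lu, J. Yang, On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061.
15. J. Lu, L. Wang, On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32 (2022).
16. B. Misra, E. C. G. Sudarshan, The Zeno's paradox in quantum theory. *J. Math. Phys.* 18 (1977).
17. A. Salim, L. Condat, D. Kovalev, P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS* (2022).
18. T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15 (2009).
19. C. Vega, C. Molinari, L. Rosasco, S. Villa, Fast iterative regularization by reusing data. arXiv:2204.10131.
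20. B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38 (2013).
21. Z. Xiong, R. M. Freund, Computational guarantees for restarted PDHG for LP based on "limiting error ratios" and LP sharpness. arXiv:2312.14774.
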